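# Optimal Ranking Functions in Bipartite Ranking: A Pointwise Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the theorem of Uematsu and Lee that the best ranking function under a differentiable convex loss orders instances as the likelihood ratio does. One application of midpoint convexity shows that a minimizer of the pairwise risk also minimizes, at almost every instance, the conditional risk of an ordinary classification loss. The theorem then becomes a comparison of two minimization problems in one real variable, and derivatives are needed only to exclude ties. No assumption is added on the loss or the distributions. The same comparison covers the hinge loss without smoothing, and a rounding identity gives the integer-valued structure of support vector ranking.

**Keywords:** Bipartite ranking, Conditional risk, Convex loss, Hinge loss, Likelihood ratio, Ranking calibration

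## 1 Introduction

In bipartite ranking one seeks a real-valued score that places positive instances above negative ones. The probability of misordering a pair is hard to minimize directly, so procedures such as RankBoost (Freund et al. 2003) and RankSVM (Joachims 2002) minimize the expectation of a convex loss of the difference between two scores. A basic question is whether this substitution changes the optimal ordering.

Uematsu and Lee (2017) answer the question in their main result, Theorem 3 of their paper. If the loss is convex, non-increasing and differentiable with negative slope at zero, then every risk minimizer strictly preserves the order of the likelihood ratio. Their proof takes the first variation of the risk and analyzes the resulting integral equation. Their Theorems 4 and 5 treat the hinge loss by separate and longer arguments. Gao and Zhou (2015) study consistency under the same conditions on the loss, also through first-order conditions. Menon and Williamson (2016) characterize optimal scores using the theory of proper losses.

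The corresponding question in classification is easier, because the risk can be minimized one instance at a time (Zhang 2004, Bartlett et al. 2006). The ranking risk cannot in general be minimized one pair at a time, since the best margins for the pairs need not be differences of a single function.

In this paper we show that a ranking minimizer can nevertheless be analyzed one *instance* at a time. Once this is known, each conclusion of the theorem follows from an elementary fact. Adding two inequalities gives the order, a vanishing derivative excludes ties, and strict convexity gives equal scores at equal likelihood ratios. The tools are familiar in other settings. The midpoint inequality is the one De Pierro (1995) used to separate pairwise penalties in tomography. Adding two optimality inequalities is standard in monotone comparative statics (Topkis 1978). For the hinge loss we also round with a common random threshold, a standard device in integer programming (see Bertsimas et al. 1999).

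Section 2 fixes the setting, and Section 3 contains the results and proofs. Section 4 compares the proofs with earlier ones, and Section 5 concludes. One endpoint case, which does not occur for the usual losses, is settled in the Appendix.

## 2 Bipartite ranking

### 2.1 Basic setting

Let $\mathcal X$ be an instance space with a $\sigma$-finite measure $\mu$, such as Lebesgue or counting measure. A positive instance $X$ and a negative instance $X'$ are drawn independently, with densities $g_+$ and $g_-$. As in Uematsu and Lee (2017), we assume that $0<g_\pm(x)<\infty$ for all $x$, and a loss is a convex, non-increasing function $l:\mathbb R\to[0,\infty)$. A ranking function is a measurable $f:\mathcal X\to\mathbb R$, and its risk is
$$R_l(f)=E[\,l(f(X)-f(X'))\,].$$

### 2.2 Optimal ranking function

The probability of misordering is minimized by ranking according to the likelihood ratio $g_+/g_-$ (Clémençon et al. 2008). We use this fact only as motivation. The same ordering is given by
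$$\eta(x)=\frac{g_+(x)}{g_+(x)+g_-(x)}\in(0,1),$$
which is a strictly increasing function of the likelihood ratio.

Throughout, $f^*$ denotes any minimizer of $R_l$ over all ranking functions. Comparison with a constant function gives $R_l(f^*)\le l(0)<\infty$.

## 3 Ranking with convex loss

### 3.1 Pointwise risk

Suppose that one instance receives the score $t$ while its opponent is scored by $f^*$. Its expected loss is
$$U(t)=E[\,l(t-f^*(X'))\,]\qquad\text{or}\qquad V(t)=E[\,l(f^*(X)-t)\,],$$
according as it is positive or negative. Both functions are convex and monotone, with values in $[0,\infty]$. Regarded as a classification loss, the pair $(U,V)$ has conditional risk
$$C_x(t)=\eta(x)U(t)+(1-\eta(x))V(t).$$

**Lemma 1.** *For almost every $x$, the value $C_x(f^*(x))$ is finite and is the minimum of $C_x$ over $\mathbb R$.*

*Proof.* Let $d\nu=(g_++g_-)\,d\mu$, and let $h$ be any ranking function. The margin of $(f^*+h)/2$ on the pair $(X,X')$ is the average of $h(X)-f^*(X')$ and $f^*(X)-h(X')$. Optimality of $f^*$ and convexity of $l$ therefore give
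$$
\int C_x(f^*(x))\,d\nu=2R_l(f^*)\le 2R_l\Big(\frac{f^*+h}{2}\Big)\le E[U(h(X))]+E[V(h(X'))]=\int C_x(h(x))\,d\nu. \tag{1}
$$
The left side is finite, so $C_x(f^*(x))<\infty$ almost everywhere.

For rational $q$, put $h=q$ on the set $\{x: C_x(q)<C_x(f^*(x))\}$ and $h=f^*$ elsewhere. By (1), this set is null. Thus, for almost every $x$, no rational score improves on $f^*(x)$. No real score $t$ does either, since by convexity every rational strictly between $t$ and $f^*(x)$ would then improve on it. □

### 3.2 Ranking calibration

The following is Theorem 3 of Uematsu and Lee (2017). It is stated with a single exceptional set of instances, so it holds in particular for almost every pair $(x,z)$. For discrete $\mathcal X$ the exceptional set is empty.

**Theorem 1.** *Let the loss $l$ be convex, non-increasing and differentiable, with $l'(0)<0$. There is a null set such that the following hold for all $x$ and $z$ outside it.*

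*(i) If $\dfrac{g_+(x)}{g_-(x)}>\dfrac{g_+(z)}{g_-(z)}$, then $f^*(x)>f^*(z)$.*

*(ii) If $l'$ is one-to-one and $\dfrac{g_+(x)}{g_-(x)}=\dfrac{g_+(z)}{g_-(z)}$, then $f^*(x)=f^*(z)$.*

*Proof.* Discard the null set of Lemma 1. Then $f^*$ takes its values in the interval $I$ on which $U$ and $V$ are both finite. On $I$ we have $C_x=V-\eta(x)W$, where
$$
W(t)=V(t)-U(t)=\int\big[\,l(f^*(y)-t)\,g_+(y)-l(t-f^*(y))\,g_-(y)\,\big]\,d\mu(y). \tag{2}
$$
One of the two arguments of $l$ in (2) is always non-positive, and $l$ is strictly decreasing on $(-\infty,0]$. Hence the integrand, and with it $W$, is strictly increasing in $t$. Write $s=f^*(x)$ and $t=f^*(z)$.

*Order.* Adding $C_x(s)\le C_x(t)$ and $C_z(t)\le C_z(s)$ gives
$$
(\eta(x)-\eta(z))\,(W(s)-W(t))\ge0. \tag{3}
$$
So $\eta(x)>\eta(z)$ implies $s\ge t$.

*Ties.* Suppose that $s=t$ is an interior point of $I$. We may differentiate $U$ and $V$ at $t$ under the expectation, because difference quotients of convex functions are monotone and here they are integrable. The integrand in (2) has positive derivative, since $l'<0$ on $(-\infty,0]$, so $W'(t)>0$. As $t$ minimizes both $C_x$ and $C_z$,
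$$
0=C_z'(t)-C_x'(t)=(\eta(x)-\eta(z))\,W'(t). \tag{4}
$$
Hence $\eta(x)=\eta(z)$. If $t$ is an endpoint of $I$, the same equation holds with one-sided derivatives outside one further null set, as shown in the Appendix. This proves (i).

*Equal ratios.* If $l'$ is one-to-one, then $l$ is strictly convex, and so $C_x$ is strictly convex on $I$. If $\eta(x)=\eta(z)$, then $s$ and $t$ both minimize $C_x=C_z$, so $s=t$. This proves (ii). □

**Remark 1.** *Suppose that $l(s-1)\le K(1+l(s))$ for some constant $K$ and all $s$. Then $U(t-1)\le K(1+U(t))$ and $V(t+1)\le K(1+V(t))$, so $I=\mathbb R$ and there is no endpoint. This covers the exponential loss, the binomial deviance and the squared hinge loss. The Appendix serves only to include losses such as $\exp(e^{-s})$.*

### 3.3 Support vector ranking

Neither Lemma 1 nor (3) requires a derivative, so both apply to the hinge loss $l(s)=(1-s)_+$. This gives Theorem 4 of Uematsu and Lee (2017), without its assumptions that $\mathcal X$ is discrete and that $f^*$ is unique up to a constant.

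**Theorem 2.** *Let the loss $l$ be strictly decreasing on $(-\infty,0]$. For all $x$ and $z$ outside a null set, $\dfrac{g_+(x)}{g_-(x)}>\dfrac{g_+(z)}{g_-(z)}$ implies $f^*(x)\ge f^*(z)$.*

*Proof.* The function $W$ in (2) is strictly increasing as before, and (3) applies. □

We next recover their Theorem 5, on the granularity of the scores.

**Theorem 3.** *Let $l(s)=(1-s)_+$.*

*(i) Let $\mathcal X=\{x_i\}_{i=1}^N$, $N\le\infty$, be listed in strictly increasing order of $g_+/g_-$, and let $f^*$ be unique up to an additive constant. Then every increment $f^*(x_{i+1})-f^*(x_i)$ is $0$ or $1$, and a translate of $f^*$ is integer-valued.*

*(ii) On any $\mathcal X$, every ranking function $f$ admits an integer-valued ranking function whose risk is at most $R_l(f)$. Hence integer-valued functions approach the infimum of the risk, and they attain it whenever it is attained.*

*Proof.* Fix real numbers $a$ and $b$, and let $u$ be uniform on $[0,1)$. The variable $\lfloor a+u\rfloor-\lfloor b+u\rfloor$ has mean $a-b$ and takes values in $\{k,k+1\}$, where $k=\lfloor a-b\rfloor$. The hinge loss is affine on $[k,k+1]$, so the expected loss of this variable is $l(a-b)$. By Tonelli's theorem,
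$$
R_l(f)=\int_0^1R_l(\lfloor f+u\rfloor)\,du. \tag{5}
$$
Thus $R_l(\lfloor f+u\rfloor)\le R_l(f)$ for some $u$, which proves (ii).

In (i), uniqueness and (ii) allow us to take $f^*$ integer-valued. Its increments are non-negative by Theorem 2. If the $i$th increment were at least $2$, we could subtract $1$ from $f^*(x_j)$ for all $j>i$. Pairs on the same side of this gap keep their loss. Pairs with only the positive instance above the gap still have loss zero. Pairs with only the negative instance above the gap have their loss reduced by $1$, and they have positive probability. This contradicts the optimality of $f^*$. □

## 4 Comments on related results

The original proof of Theorem 1 has four stages. It differentiates $R_l(f^*+\delta h)$ under a double integral for arbitrary $h$, and converts the result into an integral equation. It then shows by contradiction that one of the integrals is nonzero. Finally, it compares the equations at $x$ and $z$ through a separate chain of integral inequalities for each of (i) and (ii). The integrability needed in the first stage is left implicit, although the perturbed risk can be infinite. Gao and Zhou (2015) also compare stationarity equations at two instances. Their notion of consistency concerns minimizing sequences, which we do not consider here.

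In the present proof, inequality (1) replaces the variation of the risk. The order is then the single line (3), and part (ii) is the uniqueness of the minimizer of a strictly convex function. When written out, $C_x'(f^*(x))=0$ is the integral equation of Uematsu and Lee. We need it only for two instances with the same score, where the integrals coincide and the comparison is the subtraction (4).

For the hinge loss, the original proof of the ordering smooths the loss and establishes convergence of the smoothed minimizers. The original proof of integrality solves a system of 0–1 equations by induction, verifies a subdifferential condition, and discretizes the space in the continuous case. These arguments are replaced by (3) and (5). Wang and Scott (2020) prove a related finite-dimensional integrality result for the Weston–Watkins multiclass hinge loss, using total unimodularity.

## 5 Conclusion and discussion

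A minimizer of a convex ranking risk is also a pointwise minimizer for the classification loss $(U,V)$ that it induces. This loss depends on $f^*$, so the reduction does not give a formula for $f^*$. It is, however, the same loss at every instance, and that is enough to determine the ordering. The proof also shows the role of each condition. Negative slope at zero prevents inversions, differentiability prevents ties between different likelihood ratios, and strict convexity forces ties between equal ones. Of these three conditions, the hinge loss satisfies only the first.

## Appendix

### Equation (4) at an endpoint

Suppose that, after the null set of Lemma 1 is discarded, $a=f^*(x_0)$ is the left endpoint of $I$ for some $x_0$. Then $f^*\ge a$. For $t\ge a$ we have $U(t)\le U(a)$ and $V(t)\le l(a-t)$, so $I=[a,\infty)$. By monotone convergence, the right derivatives on $I$ are
$$U'(t)=E[\,l'(t-f^*(X'))\,],\qquad V'(t)=-E[\,l'(f^*(X)-t)\,].$$
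Lemma 1 gives $C_x'(f^*(x))\ge0$ for every remaining $x$. Since $0\le V'(a)\le -l'(0)$, this inequality at $x_0$ shows that $U'(a)$ is finite. Hence $W'(a)$ is finite, and it is positive by (2).

The number $c=E[\,l'(f^*(X)-f^*(X'))\,]$ lies in $[U'(a),0]$, so it is finite too, and
$$\int C_x'(f^*(x))\,d\nu=E[U'(f^*(X))]+E[V'(f^*(X'))]=c-c=0 .$$
The integrand is non-negative and therefore vanishes almost everywhere. This gives (4) at $t=a$ outside a null set.

A right endpoint reduces to this case on interchanging $g_+$ and $g_-$ and replacing $f^*$ by $-f^*$, which turns $I$ into $-I$. □
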